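\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{define}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\east}{east}
\DeclareMathOperator{\west}{west}
\DeclareMathOperator{\north}{north}
\DeclareMathOperator{\south}{south}

\title{Exact Safety Control of a Positive Linear System with One Switch Is Computationally Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For positive monotone systems with a maximal disturbance, periodic open-loop control is known to enforce a bounded lower-set constraint whenever some policy enforces it with a margin. We show that without a margin the problem is computationally universal. We construct one stable positive linear system, with rational data and a binary input, for which keeping the state in a box is equivalent to producing an element of any prescribed effectively closed set of binary sequences. Only two sides of the box depend on the set. Consequently, the existence of a robust control invariant set is undecidable, and the shortest periodic solution has no computable length bound. Some rational boxes admit safe control sequences but no computable one, and the optimal average of a monotone piecewise affine cost can be a noncomputable number. The results on safety also hold for congestion avoidance in a fixed fluid traffic network with one signalized intersection. The system has a very large dimension, and its feasible instances without periodic solutions necessarily lie on the boundary of feasibility.
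\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{onotonicity} is one of the few structural properties that make formal synthesis practical in high dimensions. Suppose that a system preserves the order of the positive orthant, that the specification favors small states, and that one disturbance is worse than all others. Sadraddini and Belta \cite{SB16,SB} showed that safety then requires no measurements. A finite control word that steers the worst-case state safely to a point below its starting point can be repeated forever. Such a word is called an \emph{s-sequence}. It is found by solving one mixed-integer program for each candidate length.

They also proved that s-sequences are \emph{almost necessary}: one exists whenever some policy tolerates slightly larger disturbances \cite[Thm.~4]{SB}. It is natural to ask whether the margin is needed. If it were not, the search for s-sequences, run alongside a search for a finite horizon of infeasibility, would decide the safety problem. Fixed-time traffic signals would also avoid congestion in exactly the same cases as adaptive ones.

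The question looks most promising for a stable linear system whose control selects one of two inflow vectors. Such a system has no guards and no switching of matrices, and it forgets its past exponentially fast. The origin is the best initial state, so no information can be supplied through the initial condition. The adversary has no decision to make. If the memory is finite, a pigeonhole argument does remove the margin.

We show that exponentially fading memory already permits arbitrary computation. Our main result, Theorem~\ref{thm:main}, provides a single system of this kind with rational data. For every effectively closed set $P$ of binary sequences there is a rational box whose safe control sequences and the elements of $P$ can be computed from each other. This has three consequences.
\begin{enumerate}
\item No algorithm separates the boxes that have an s-sequence from those that have no safe policy. In particular, the search over lengths has no computable stopping rule.
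\item Some box can be maintained forever, but not by a computable control sequence. It contains an invariant set, but no nonempty semialgebraic one.
\item Even when an s-sequence exists, the optimal average of a monotone piecewise affine cost can be noncomputable.
\end{enumerate}
Theorem~\ref{thm:traffic} transfers the first two statements to the traffic model of \cite{SB}, with one signalized intersection and with absence of congestion as the only requirement.

These results concern the exact problem. They leave the guarantees of \cite{SB} under a margin intact, and they show that no other synthesis algorithm can dispense with the margin. We make no attempt to keep the dimension small.

Sec.~\ref{sec:prelim} collects notation and background, and Sec.~\ref{sec:problem} states the problems. In Sec.~\ref{sec:hier} we force a hierarchy of time scales by constraints on stable filters, and in Sec.~\ref{sec:comp} we place a computation on this hierarchy. The positive system is built in Sec.~\ref{sec:system} and the traffic network in Sec.~\ref{sec:traffic}.

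\subsection*{Related Work}

Saoud and Arcak \cite{SA} extended s-sequences to several classes of monotone systems. Recent work treats synthesis from trajectories \cite{GZJ} and fast invariant computation on finite state spaces \cite{SKZA}. Incrementally stable switched systems have approximately bisimilar finite models \cite{GPT}. These methods do not decide the exact problem considered here.

Undecidability is known for stability and mortality of piecewise affine maps \cite{BBKPT}, boundedness of matrix products \cite{BT}, stability of linear model predictive control \cite{Lof}, and the existence of polyhedral invariants of guarded linear programs \cite{Mon}. These constructions use nonlinear dynamics or several transition matrices. For a single matrix, Fijalkow et al.\ \cite{FOPSW} proved that point-to-point reachability is undecidable when the input set is a finite union of affine subspaces. They use unbounded inputs and prescribed endpoints. Boker and Hefetz \cite{BH} proved undecidability of comparing discounted-sum automata whose discount factor depends on the transition. In our setting the matrix is fixed and stable, the input takes two values, and the initial state is free.

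Several ingredients come from tiling theory. Our first two consequences are analogues of theorems of Berger \cite{Ber}, Gurevich and Koryakov \cite{GK}, and Hanf and Myers \cite{Han,Mye}. From Greenfeld and Tao \cite{GT} we borrow the idea of marking scales by last nonzero digits in two prime bases and indexing a Wang tiling by the two valuations. They enforce this structure by rules along the lines of a two-dimensional board. Reading a sequence from the frequencies of the levels of a hierarchy follows Hochman and Meyerovitch \cite{HM}. The new step is to enforce such a structure on a one-dimensional input signal by finitely many linear inequalities.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\mathbb N=\{0,1,\dots\}$, $\preceq$ for the componentwise order, and $\|\cdot\|$ for the maximum norm. The box with corner $c$ is $L(c)=\{x: 0\preceq x\preceq c\}$, and $x_{[i]}$ is a component of $x$. One-sided and two-sided sequences over a finite alphabet $\Sigma$ form the compact spaces $\Sigma^\omega$ and $\Sigma^{\mathbb Z}$. For a prime $p$, $\mathbb F_p$ is the field of residues and $v_p(\tau)$ is the exponent of $p$ in a nonzero rational $\tau$. Throughout, $\theta=1/5$ and $\theta^\infty=0$.

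\subsection{Machines and Tiles}
Fix an effective list $\mathcal M_0,\mathcal M_1,\dots$ of the Turing machines that read an infinite input $X\in\{0,1\}^\omega$. A machine may accept, reject, or run forever. Let $P_e$ be the set of inputs that $\mathcal M_e$ does not reject. The sets $P_e$ are the \emph{effectively closed} sets. A map between sets of sequences is \emph{computable} if an algorithm returns any requested output symbol after reading finitely many input symbols.

Let $\mathcal H_i\subset\mathbb N$ be the set of programs that halt with output $i$. By a theorem of Kleene, no computable $X\in\{0,1\}^\omega$ equals $0$ on $\mathcal H_0$ and $1$ on $\mathcal H_1$ \cite{Soa}.

A \emph{tile} $g$ has four edge colors and a label $\lambda(g)\in\{0,1\}$. Let $\mathcal T$ be a finite set of tiles, some of which are designated as \emph{seeds}. A \emph{tiling with input $X$} is a map $\Theta:\mathbb N^2\to\mathcal T$ such that $\Theta(0,0)$ is a seed and, for all $i,j$,
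\begin{align*}
\east\Theta(i,j)&=\west\Theta(i+1,j),\\
\north\Theta(i,j)&=\south\Theta(i,j+1),\\
\lambda(\Theta(i,j))&=X(i).
\end{align*}
The next lemma is the standard simulation of a universal machine by tiles \cite{Rob,Han}. Its proof is recalled in the Appendix.

\begin{lemma}
\label{lem:tiles}
There is a tile set $\mathcal T$ such that, for every $e$:
\begin{itemize}
\item[i)] a tiling with input $0^e1X'$ exists if and only if $X'\in P_e$, and one can then be computed from $X'$;
\item[ii)] if $\mathcal M_e$ accepts some input, there are an integer $K\ge1$ and a tiling, with input beginning with $0^e1$, such that
\begin{equation}
\label{eq:stat}
\Theta(i,j)=\Theta(\min\{i,K\},\min\{j,K\})\quad\forall i,j.
\end{equation}
\end{itemize}
\end{lemma}
We fix this tile set and number its colors $1,\dots,n_c$.

\section{Problem Statement and Approach}
\label{sec:problem}

We study systems
\begin{equation}
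\label{eq:sys}
x_{t+1}=Ax_t+b_{u_t}+w_t,\quad u_t\in\{0,1\},\ w_t\in L(w^*),
\end{equation}
where $A,b_0,b_1,w^*$ are nonnegative and rational, and $A$ has spectral radius less than one. These systems are positive and monotone, with maximal disturbance $w^*$. A \emph{maximal run} is a run with $w_t=w^*$ for all $t$. A \emph{policy} chooses $u_t$ as a function of $x_0,\dots,x_t$.

\begin{problem}[Safety Control]
\label{prob:safe}
Given a rational corner $c$, find an initial state and a policy under which every run satisfies $\mathbf G_{[0,\infty]}(x\preceq c)$, that is, stays in $L(c)$.
\end{problem}

\begin{problem}[Periodic Safety Control]
\label{prob:per}
Given a rational corner $c$, find an \emph{s-sequence}: a nonempty word $u_0\cdots u_{T-1}$ with a maximal run $x_0,\dots,x_T$ in $L(c)$ such that $x_T\preceq x_0$.
\end{problem}

\begin{problem}[Optimal Safety Control]
\label{prob:opt}
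Given $c$ and a nondecreasing piecewise affine cost $J$, find
\[
J^*(c)=\inf\ \sup_{\mathbf w}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}J(x_t),
\]
where the infimum is over the solutions of Problem~\ref{prob:safe}.
\end{problem}

A set $\Omega$ is \emph{robust control invariant} (RCI) if each $x\in\Omega$ has a control that keeps all successors of $x$ in $\Omega$. A sequence $\mathbf u\in\{0,1\}^\omega$ is \emph{safe} if its maximal run from the origin stays in $L(c)$. Let $\mathcal S(c)$ be the set of safe sequences. It contains the infinite repetition of any s-sequence. The following observation underlies \cite{SB16,SB}.

\begin{lemma}
\label{lem:open}
The controls that a solution of Problem~\ref{prob:safe} applies on its maximal run form a safe sequence. Problem~\ref{prob:safe} is solvable if and only if $\mathcal S(c)\neq\emptyset$, and if and only if $L(c)$ contains a nonempty RCI set.
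\end{lemma}
\begin{IEEEproof}
For fixed controls, the maximal run from the origin lies below every other maximal run. This gives the first claim. If $x_0x_1\cdots$ is the maximal run of a safe sequence, then $\bigcup_tL(x_t)$ is an RCI subset of $L(c)$. Finally, a nonempty RCI subset of $L(c)$ defines a solution.
\end{IEEEproof}

\begin{remark}
If $A^k=0$, a maximal run takes at most $2^k$ values from time $k$ on. Problems~\ref{prob:safe} and~\ref{prob:per} are then equivalent and decidable. Our construction must therefore use arbitrarily old inputs, whose effect on the state is arbitrarily small.
\end{remark}

We gain access to old inputs by cancellation. We form discounted sums whose terms vanish as long as the past input follows a given pattern. The size of such a sum tells how far back the first deviation lies, and its direction tells what the deviation is. A conic constraint depends only on the direction. One such constraint therefore imposes the same rule at every time scale.

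\section{Hierarchies from Fading Memory}
\label{sec:hier}

\begin{define}
A \emph{filter} assigns to $\mathbf y\in\Sigma^{\mathbb Z}$ and $t\in\mathbb Z$ a fixed finite sum of terms
\begin{equation}
\label{eq:term}
\sum_{n\ge0}\gamma^n f(y_{t-a-jn}),
\end{equation}
where $a\ge0$ and $j\ge1$ are integers, $\gamma\in[0,1)$ is rational, $f:\Sigma\to\mathbb Q$, and $0^0=1$.
\end{define}
We write $F(t)$ for the value of a filter $F$. Filters are bounded and closed under rational linear combinations.

In this section $p\in\{5,7\}$ and the alphabet is $\Lambda=\mathbb F_p\times\{0,1\}$. A letter $(d,m)$ has a \emph{digit} $d$ and a \emph{mark} $m$. For $j=1,\dots,4$ we put $j\cdot(d,m)=(jd,m)$, which defines a bijection of $\Lambda$.

\begin{define}
A tuple $\sigma=(\sigma_1,\dots,\sigma_4)\in\Lambda^4$ is \emph{straight} if $\sigma_j=j\cdot\sigma_1$ for all $j$. It \emph{continues} the letter $(d,m)$ if $d\ne0$ and $\sigma_j=(d+j,m)$ for every $j$ with $d+j\ne0$.
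\end{define}

A tuple that continues $(d,m)$ is not straight. Otherwise, with $d'$ the digit of $\sigma_1$, we would have $d=j(d'-1)$ for at least three values of $j$. This forces $d'=1$ and $d=0$.

For $\mathbf s\in\Lambda^{\mathbb Z}$ and $n\ge1$, let
\[
\sigma(t,n)=(s_{t-n},s_{t-2n},s_{t-3n},s_{t-4n}).
\]
Let $N(t)$ be the least $n$ for which $\sigma(t,n)$ is not straight, or $\infty$ if there is none.

\begin{define}
A sequence $\mathbf s$ is \emph{hierarchical} if $\sigma(t,N(t))$ continues $s_t$ whenever $N(t)<\infty$.
\end{define}

\subsection{Polyhedral Description}
Let $\mathbf e(s)\in\mathbb R^{\Lambda}$ be the unit vector of a letter $s$, and define
\begin{align*}
\Delta(\sigma)&=\big(\mathbf e(\sigma_j)-\mathbf e(j\cdot\sigma_1)\big)_{j=2,3,4},\\
V(t)&=\sum_{n\ge1}\theta^n\Delta(\sigma(t,n)).
\end{align*}
The entries of $\Delta(\sigma)$ lie in $\{-1,0,1\}$, and they all vanish exactly when $\sigma$ is straight. Every component of $V$ is a filter. If $\sigma$ is not straight, let
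\[
\mathcal C(\sigma)=\{\rho(\Delta(\sigma)+r):\rho\ge0,\ \|r\|\le1/4\}.
\]
This is a closed rational polyhedral cone, generated by the vertices of a cube. Let $\mathcal K(s)$ be the union of $\{0\}$ and the cones $\mathcal C(\sigma)$ for which $\sigma$ continues $s$.

\begin{lemma}
\label{lem:cone}
For every $\mathbf s$ and $t$,
\begin{equation}
\label{eq:size}
\tfrac34\theta^{N(t)}\le\|V(t)\|\le\tfrac54\theta^{N(t)}.
\end{equation}
Moreover, $\mathbf s$ is hierarchical if and only if $V(t)\in\mathcal K(s_t)$ for all $t$.
\end{lemma}
\begin{IEEEproof}
If $N(t)=\infty$, then $V(t)=0$. If $N=N(t)$ is finite, then
\[
V(t)=\theta^N\big(\Delta(\sigma(t,N))+r\big),\quad \|r\|\le\sum_{n\ge1}\theta^n=\tfrac14.
\]
This proves \eqref{eq:size} and shows that $V(t)$ is a nonzero point of $\mathcal C(\sigma(t,N))$.

It remains to show that a nonzero $v\in\mathcal C(\sigma)$ determines $\sigma$. Where $\Delta(\sigma)$ is nonzero, the entry of $v$ has the same sign and has modulus at least $\frac35\|v\|$. Elsewhere its modulus is at most $\frac13\|v\|$. Thus $v$ determines $\Delta(\sigma)$. An entry $-1$ of $\Delta(\sigma)$ reveals some $j\cdot\sigma_1$, and hence $\sigma_1$. Each $\mathbf e(\sigma_j)$ is then recovered by adding $\mathbf e(j\cdot\sigma_1)$.
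\end{IEEEproof}

\subsection{Structure of Hierarchical Sequences}

\begin{lemma}
\label{lem:struct}
Let $\mathbf s$ be hierarchical. There are integers $r_k$ with $r_{k+1}\equiv r_k \pmod{p^k}$, and bits $\epsilon_k$ and $X(k)$, for $k\in\mathbb N$, such that
\begin{equation}
\label{eq:struct}
s_{r_{k+1}-p^ki}=(\epsilon_k i,\,X(k))\quad\text{for all } i\in\mathbb Z\setminus p\mathbb Z.
\end{equation}
Furthermore, $N(t)\ge p^k$ whenever $t\equiv r_k\pmod{p^k}$.
\end{lemma}
\begin{IEEEproof}
Set $r_0=0$. Suppose that $r_0,\dots,r_k$ have been found and that \eqref{eq:struct} holds for all indices $h<k$. Let $t\equiv r_k\pmod{p^k}$ and $1\le n<p^k$. Write $n=p^hi$ with $h<k$ and $p\nmid i$. Since $t\equiv r_{h+1}\pmod{p^{h+1}}$, we have $s_{t-jn}=(\epsilon_hji,X(h))$ for $j=1,\dots,4$. Hence $\sigma(t,n)$ is straight, and $N(t)\ge p^k$.

Put $a_i=s_{r_k-p^ki}$. Then
\[
(a_{i+1},\dots,a_{i+4})=\sigma(r_k-p^ki,\,p^k).
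\]
By the bound just proved, this tuple is straight or continues $a_i$. Call $i$ \emph{regular} in the second case.

Suppose first that two consecutive indices $i,i+1$ are not regular. Then
\[
3\cdot a_{i+1}=a_{i+3}=2\cdot a_{i+2}=4\cdot a_{i+1}.
\]
So $a_{i+1}$ has digit zero, and $a_{i+1}=\dots=a_{i+4}=(0,m)$ for some $m$. A continuing tuple has at most one zero digit, and a straight tuple with a zero digit is constant. Sliding the window one step at a time in both directions shows that $a_l=(0,m)$ for all $l$. We take $\epsilon_k=0$, $X(k)=m$ and $r_{k+1}=r_k$.

Otherwise, one of any two consecutive indices is regular. For regular $i$ with $a_i=(d,m)$, let $o=d-i\in\mathbb F_p$. Then $a_l=(l+o,m)$ for all $l\in[i,i+4]$, except for at most one $l$, which satisfies $l+o=0$. The intervals $[i,i+4]$ of two successive regular indices share at least three points. One of these is exceptional for neither, so the two indices have the same pair $(o,m)$. The intervals cover $\mathbb Z$. Therefore $a_l=(l+o,m)$ whenever $l+o\ne0$. We take $\epsilon_k=1$, $X(k)=m$ and $r_{k+1}=r_k+p^ko$, with $o$ represented by an integer.
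\end{IEEEproof}

\begin{example}
Let $p=5$ and $\epsilon_k=1$ for all $k$. Read backwards from time $r_k-1$, the first $5^k-1$ digits are
\[
1\,2\,3\,4\ \underline1\ 1\,2\,3\,4\ \underline2\ 1\,2\,3\,4\ \underline3\ 1\,2\,3\,4\ \underline4\cdots,
\]
the last nonzero base-5 digits of $1,2,3,\dots$. The plain positions carry the mark $X(0)$ and the underlined ones carry $X(1)$.
\end{example}

The times appearing in \eqref{eq:struct} are said to have \emph{level} $k$, and $X$ is the \emph{message} of $\mathbf s$. Let $p=5$ and let $m_t$ be the mark of $s_t$. Any $5^{k+1}$ consecutive times consist of $4\cdot5^{k-i}$ times of level $i$ for each $i\le k$, and one further time. Therefore, for every $t$,
\begin{equation}
\label{eq:count}
\Big\lfloor\frac14\sum_{l=1}^{5^{k+1}}m_{t+l}\Big\rfloor=\sum_{i=0}^kX(i)\,5^{k-i}.
\end{equation}
In particular, the message is unique and invariant under time shifts.

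\section{Encoding Computations}
\label{sec:comp}

We now superimpose two hierarchies and a sequence of tiles. Let $\Sigma=\mathbb F_5\times\mathbb F_7\times\mathcal T$. A sequence $\mathbf y\in\Sigma^{\mathbb Z}$ with $y_t=(d^5_t,d^7_t,g_t)$ has the two tracks
\[
s^5_t=(d^5_t,\lambda(g_t)),\qquad s^7_t=(d^7_t,0).
\]
Let $V_p$ and $N_p$ be the objects of Sec.~\ref{sec:hier} for the track $\mathbf s^p$. With $\eta=\theta^7/(2n_c)$, define the filters
\begin{align*}
W_0(t)&=0\text{ if $g_{t-1}$ is a seed, and }1\text{ otherwise},\\
W_5(t)&=\sum_{n\ge1}\eta^n(\east g_{t-n}-\west g_{t-5n}),\\
W_7(t)&=\sum_{n\ge1}\eta^n(\north g_{t-n}-\south g_{t-7n}),\\
G(t)&=\sum_{n\ge0}\theta^n\lambda(g_{t-n}).
\end{align*}
Let $\mathcal Y_e$ be the set of sequences that satisfy, for all $t\in\mathbb Z$,
\begin{subequations}
\begin{gather}
V_5(t)\in\mathcal K(s_t^5),\qquad V_7(t)\in\mathcal K(s_t^7),\label{eq:Ra}\\
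\|(W_0,W_5,W_7)(t)\|\le7\,\|(V_5,V_7)(t)\|,\label{eq:Rb}\\
\theta^{2\cdot5^e}\le G(t)\le1+2\theta^{5^e}.\label{eq:Rc}
\end{gather}
\end{subequations}
By \eqref{eq:Ra} and Lemma~\ref{lem:cone}, both tracks are hierarchical. The message of $\mathbf y$ is the message of $\mathbf s^5$. Condition \eqref{eq:Rb} makes the tiles match at times whose two levels are high. Condition \eqref{eq:Rc} is the only one that involves $e$, and it selects the machine.

\begin{lemma}
\label{lem:select}
Let $\mathbf s^5$ be hierarchical with message $X$. Then \eqref{eq:Rc} holds for all $t$ if and only if $X$ begins with $0^e1$.
\end{lemma}
\begin{IEEEproof}
Suppose that $X$ begins with $0^e1$. Marks equal to $1$ occur only at times congruent to $r_e$ modulo $5^e$, so
\[
G(t)\le(1-\theta^{5^e})^{-1}\le1+2\theta^{5^e}.
\]
Any $2\cdot5^e$ consecutive times include one of level $e$, which gives the lower bound.

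If $X(i)=1$ for some $i<e$, choose $t$ such that $t$ and $t-5^i$ both have level $i$. Then $G(t)\ge1+\theta^{5^i}>1+2\theta^{5^e}$. If $X(i)=0$ for all $i\le e$, then
\[
G(r_{e+1}-1)\le\tfrac54\theta^{5^{e+1}-1}<\theta^{2\cdot5^e}.
\]
In both cases \eqref{eq:Rc} fails.
\end{IEEEproof}

\begin{theorem}
\label{thm:Y}
The messages of the sequences in $\mathcal Y_e$ are exactly the sequences $0^e1X'$ with $X'\in P_e$. If $\mathcal M_e$ accepts some input, then $\mathcal Y_e$ contains a periodic sequence.
\end{theorem}
\begin{IEEEproof}
(\emph{Necessity}) Let $\mathbf y\in\mathcal Y_e$ have message $X$. By Lemma~\ref{lem:select}, $X=0^e1X'$. Let $r^p_k$ be the integers of Lemma~\ref{lem:struct} for $\mathbf s^p$. By the Chinese remainder theorem, there are times $t_k$ with $t_k\equiv r^p_k\pmod{p^k}$ for both primes. Then $N_p(t_k)\ge p^k$. By \eqref{eq:size} and \eqref{eq:Rb}, $W_0$, $W_5$ and $W_7$ tend to zero along $t_k$.

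Pass to a subsequence along which, for each $n\ge1$, the tile $g_{t_k-n}$ is eventually equal to some $g_n^*$. Then $g^*_1$ is a seed and
\[
\sum_{n\ge1}\eta^n(\east g^*_n-\west g^*_{5n})=0.
\]
A first nonzero term, with index $n$, would have modulus at least $\eta^n$. The later terms add up to at most $2n_c\eta^{n+1}<\eta^n$ in modulus. Hence every term is zero. In the same way, $\north g^*_n=\south g^*_{7n}$ for all $n$.

Put $\Theta(i,j)=g^*_{5^i7^j}$. For $k>i$, the time $t_k-5^i7^j$ has level $i$ in $\mathbf s^5$, so $\lambda(\Theta(i,j))=X(i)$. Thus $\Theta$ is a tiling with input $X$, and $X'\in P_e$ by Lemma~\ref{lem:tiles}.

(\emph{Sufficiency}) Let $\Theta$ be a tiling with input $X=0^e1X'$ that satisfies \eqref{eq:stat}. We allow $K=\infty$, in which case \eqref{eq:stat} is no restriction. By Lemma~\ref{lem:tiles}, it suffices to construct $\mathbf y\in\mathcal Y_e$ that has message $X$ and is periodic when $K$ is finite.

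For nonzero $\tau\in\frac12\mathbb Z$, let $\bar v_p(\tau)=\min\{v_p(\tau),K\}$. Let $\delta_p(\tau)\in\mathbb F_p$ be the residue of $\tau p^{-v_p(\tau)}$ if $v_p(\tau)<K$, and zero otherwise. Define
\[
y_t=\big(\delta_5(\tau),\delta_7(\tau),\Theta(\bar v_5(\tau),\bar v_7(\tau))\big),\quad\tau=\tfrac12-t.
\]
The offset $\frac12$ keeps $\tau$ nonzero. If $K$ is finite, $\mathbf y$ has period $35^K$.

Fix $t$. Let $n_p=p^{v_p(\tau)}$ if $v_p(\tau)<K$, and $n_p=\infty$ otherwise. If $l\ge1$ is not a multiple of $n_p$, which we take to be always true when $n_p=\infty$, then
\begin{equation}
\label{eq:same}
\bar v_p(\tau+l)=\bar v_p(l),\qquad\delta_p(\tau+l)=\delta_p(l).
\end{equation}
For $n<n_p$ this applies to $l=jn$, $j=1,\dots,4$. As $\bar v_p(jn)=\bar v_p(n)$ and $\delta_p(jn)=j\delta_p(n)$, the tuple $\sigma(t,n)$ of $\mathbf s^p$ is straight. Now let $n_p$ be finite and $d=\delta_p(\tau)$, so that $d\neq0$. Whenever $d+j\ne0$, the number $\tau+jn_p$ has the same valuation $v_p$ as $\tau$ and has digit $d+j$. Hence $\sigma(t,n_p)$ continues $s^p_t$. It follows that $N_p(t)=n_p$ and that \eqref{eq:Ra} holds.

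The track $\mathbf s^5$ satisfies \eqref{eq:struct} for the given $X$, with $2r_k\equiv1\pmod{5^k}$ and with $\epsilon_k=1$ exactly when $k<K$. So its message is $X$, and Lemma~\ref{lem:select} gives \eqref{eq:Rc}.

Finally, let $N=\min\{n_5,n_7\}$. By \eqref{eq:same} and \eqref{eq:stat},
\[
g_{t-l}=\Theta(v_5(l),v_7(l))\quad\text{for }1\le l<N.
\]
Thus $W_0(t)=0$ unless $N=1$, and all terms of $W_5(t)$ and $W_7(t)$ with $7n<N$ vanish. If $N=\infty$, this proves \eqref{eq:Rb}. Otherwise, with $n_0=\lceil N/7\rceil$,
\[
|W_5(t)|,\,|W_7(t)|\le2n_c\eta^{n_0}\le\theta^N,\qquad W_0(t)\le5\theta^N.
\]
By \eqref{eq:size}, the right side of \eqref{eq:Rb} is at least $\frac{21}4\theta^N$. Hence \eqref{eq:Rb} holds.
\end{IEEEproof}

\section{A Universal Positive System}
\label{sec:system}

Three steps remain. We remove the disjunctions and pass to a binary input, realize the filters by a positive system, and account for runs that start at time zero.

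\subsection{Reduction to One Switch}

For each value of $y_t$, conditions \eqref{eq:Ra} and \eqref{eq:Rb} confine $(V_5,V_7,W_0,W_5,W_7)(t)$ to a finite union of closed rational polyhedra. A polyhedron is specified by one cone for $V_5$, one cone for $V_7$, and one signed component $v$ of $(V_5,V_7)$ for which $\|(W_0,W_5,W_7)\|\le7v$ is required. Number all pairs consisting of a letter and one of its polyhedra by $1,\dots,q$. Encode pair $i$ by the \emph{block}
\[
\pi_i=(01)^{i-1}\,10\,(01)^{q-i}\,\#,\qquad\#=111000.
\]
Every block has length $B=2q+6$ and contains $B/2$ ones. In a concatenation of blocks, every maximal run of three or more ones ends with the ones of a final $\#$. So the word $\#$ occurs only at the ends of blocks.

\begin{lemma}
\label{lem:binary}
There are filters $F_1,\dots,F_R$ over $\{0,1\}$ and rational numbers $\kappa_1,\dots,\kappa_R$ with the following property. Every element of
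\[
\mathcal U_e=\{\mathbf u\in\{0,1\}^{\mathbb Z}:F_i(t)\le\kappa_i\ \ \forall i,t\}
\]
is a concatenation of blocks, and the letter sequences encoded by these elements are exactly those in $\mathcal Y_e$. Only $\kappa_1$ and $\kappa_2$ depend on $e$. They are bounded and computable from $e$.
\end{lemma}
\begin{IEEEproof}
For a binary word $\pi$, let $H_\pi(t)$ count the positions where $\pi$ differs from $u_{t-|\pi|+1}\cdots u_t$. This is a filter. We first require $-H_\pi(t)\le-1$ for each word $\pi$ of length $2B$ that occurs in no concatenation of blocks. Concatenations satisfy these inequalities. Conversely, under them $\#$ occurs in $\mathbf u$. If it ends at $t$, then each of the windows $[t-2B+1,t]$ and $[t-B+1,t+B]$ consists of two blocks. By induction in both directions, $\mathbf u$ is a concatenation.

If a block ends at $t$, then the bit $u_{t-o_i}$, with $o_i=B-2i+1$, equals $1$ exactly when that block is $\pi_i$. So any function of the encoded letter is a linear combination of these bits. Substitute this into \eqref{eq:term} and multiply $a$ and $j$ by $B$. This turns each filter $F$ over $\Sigma$ into a filter $\tilde F$ over $\{0,1\}$ with the same values at the ends of blocks.

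For each $i$ and each inequality $F\le\kappa$ that defines the polyhedron of pair $i$, we require
\[
\tilde F(t)-M_0H_{\pi_i}(t)\le\kappa.
\]
We also require
\begin{align*}
\tilde G(t)-M_0H_\#(t)&\le\kappa_1:=1+2\theta^{5^e},\\
-\tilde G(t)-M_0H_\#(t)&\le\kappa_2:=-\theta^{2\cdot5^e}.
\end{align*}
Filters are bounded and $\kappa_1,\kappa_2\in[-1,2]$. Hence one rational $M_0$, independent of $e$, makes each of these inequalities hold whenever its $H$-term is nonzero. The remaining cases say that, at the end of every block, \eqref{eq:Rc} holds and the filter values lie in the polyhedron named by the block. Such polyhedra can be chosen if and only if \eqref{eq:Ra} and \eqref{eq:Rb} hold.
\end{IEEEproof}

To read the message we add the filter
\[
F_0(t)=\sum_{i\in\mathcal I}u_{t-o_i}-qH_\#(t),
\]
where $\mathcal I$ indexes the pairs whose tile has label $1$. We give it the bound $\kappa_0=q$, which always holds. Put
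\[
\chi(t)=\max\{0,F_0(t)\},\quad C_k(t)=\Big\lfloor\frac14\sum_{l=1}^{B5^{k+1}}\chi(t+l)\Big\rfloor.
\]
On a concatenation, $\chi(t)$ is $1$ if a block with label $1$ ends at $t$, and $0$ otherwise. By \eqref{eq:count}, if $\mathbf u\in\mathcal U_e$ encodes the message $X$, then
\begin{equation}
\label{eq:read}
C_k(t)=\sum_{i=0}^kX(i)\,5^{k-i}\quad\text{for all }k,t.
\end{equation}

\subsection{Positive Realization}

\begin{theorem}
\label{thm:main}
There are nonnegative rational $A,b_0,b_1$, where $A$ has spectral radius less than one and column sums at most one, with the following property. For every rational $w^*\succeq0$ there is a computable sequence of rational corners $c(e)$, which differ in only two components, such that for system \eqref{eq:sys} and every $e$:
\begin{itemize}
\item[i)] there is a computable map from $\mathcal S(c(e))$ onto $P_e$, and it has a computable right inverse;
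\item[ii)] if $\mathcal M_e$ accepts some input, then $L(c(e))$ has an s-sequence.
\end{itemize}
In particular, $\mathcal S(c(e))$ is empty if and only if $P_e$ is empty.
\end{theorem}
\begin{IEEEproof}
Adding a constant to a function $f$ in \eqref{eq:term} adds a constant to the filter. We use this to make all functions $f$ in $F_0,\dots,F_R$ nonnegative, and all correspondingly shifted bounds positive for every $e$. Let $\bar\jmath$ be the largest $j$ that occurs.

We call the state components \emph{cells}. Each $F_i$ has an \emph{output cell}, whose content leaves the system after one step. For each term \eqref{eq:term} of $F_i$ we create:
\begin{itemize}
\item a chain of $a+1+\bar\jmath-j$ cells, the first of which receives the inflow $f(u_t)/(1-\gamma)$;
\item a ring of $j$ cells, entered at its first cell from the end of the chain;
\item an exit cell that feeds the output cell of $F_i$.
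\end{itemize}
The last ring cell sends a fraction $\gamma$ of its content to the first ring cell and the rest to the exit cell. The other chain, ring and exit cells pass on their entire content at each step. This defines $A,b_0,b_1$. The column sums of $A$ are at most one. Its nonzero eigenvalues are $j$th roots of the numbers $\gamma<1$.

For $\mathbf u\in\{0,1\}^{\mathbb Z}$, consider the two-sided maximal run
\begin{equation}
\label{eq:xi}
\xi_t=\sum_{k\ge1}A^{k-1}(b_{u_{t-k}}+w^*).
\end{equation}
Through a given term, the control $u_t$ contributes $\gamma^nf(u_t)$ to the output cell at time $t+a+jn+D$, where $D=\bar\jmath+3$. So output $i$ of $\xi_{t+D}$ equals $F_i(t)+\omega_i$, where the rational constant $\omega_i$ accounts for the shifts and for $w^*$. We give $c(e)$ the value $\kappa_i+\omega_i$ at output $i$. At all other cells we use the components of $(I-A)^{-1}(b_0+b_1+w^*)$, which neither $\xi_t$ nor a run from the origin can exceed. Then
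\[
\mathcal U_e=\{\mathbf u:\xi_t\preceq c(e)\ \ \forall t\in\mathbb Z\}.
\]

If $\mathcal M_e$ accepts some input, Theorem~\ref{thm:Y} provides a periodic element of $\mathcal Y_e$. Choosing its polyhedra periodically gives a periodic element of $\mathcal U_e$. The run \eqref{eq:xi} is then periodic too, which proves ii).

For i), let $\mathcal U_e^m$ be the set of two-sided sequences for which the sum of the first $m$ terms of \eqref{eq:xi} is at most $c(e)$ for all $|t|\le m$. Membership is decided by $u_{-2m}\cdots u_m$. All terms are nonnegative, so these compact sets decrease to $\mathcal U_e$. Extend a safe sequence $\mathbf u$ by zeros to negative times. For $t\ge2m$, the shifted sequence $(u_{t+l})_{l\in\mathbb Z}$ lies in $\mathcal U_e^m$, because the truncated sums are dominated by states of the maximal run from the origin.

Fix $k$. The condition $C_k(0)\ne C_k(1)$ depends on finitely many bits, and by \eqref{eq:read} it fails on $\mathcal U_e$. By compactness it fails on some $\mathcal U_e^m$. Such an $m$ is found by exhaustive search. For every safe $\mathbf u$, the value $C_k(t)$ is then constant for $t\ge2m$. Let $X(k)$ be the remainder of this constant modulo $5$. The sequence $X$ is computable from $\mathbf u$.

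The shifts of $\mathbf u$ have a limit point as $t\to\infty$. It lies in every $\mathcal U_e^m$, hence in $\mathcal U_e$, and by \eqref{eq:read} its message is $X$. Theorem~\ref{thm:Y} gives $X=0^e1X'$ with $X'\in P_e$. The required map is $\mathbf u\mapsto X'$.

Conversely, let $X'\in P_e$. The sequence $\mathbf y$ in the proof of Theorem~\ref{thm:Y}, with $K=\infty$, is computable from $X'$. A valid polyhedron at time $t$ is computable as well. We take the cones $\mathcal C(\sigma(t,n_p))$ and, for the prime with the smaller $n_p$, the position and sign of a nonzero entry of $\Delta(\sigma(t,n_p))$. This signed component of $V_p(t)$ is at least $\frac34\theta^N$, as that proof requires. We obtain an element of $\mathcal U_e$. Its restriction to $t\ge0$ is safe, since the maximal run from the origin lies below \eqref{eq:xi}. By \eqref{eq:read}, this restriction is mapped to $X'$.
\end{IEEEproof}

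\subsection{Consequences for Synthesis}

In the following corollaries the system is that of Theorem~\ref{thm:main}, with any fixed rational $w^*\succeq0$.

\begin{corollary}
\label{cor:undec}
No algorithm halts on every rational $c$, answers ``yes'' whenever an s-sequence exists, and answers ``no'' whenever Problem~\ref{prob:safe} has no solution. Thus the existence of a safe policy, of a nonempty RCI subset of $L(c)$, and of an s-sequence are all undecidable. No computable function of $c$ bounds the length of the shortest s-sequence whenever there is one.
\end{corollary}
\begin{IEEEproof}
Given a program $k$, compute the index $e$ of a machine that ignores its input, runs $k$, accepts on output $1$ and rejects on output $0$. If $k\in\mathcal H_1$, then $L(c(e))$ has an s-sequence. If $k\in\mathcal H_0$, then $\mathcal S(c(e))=\emptyset$. By Lemma~\ref{lem:open}, the algorithm would separate $\mathcal H_0$ from $\mathcal H_1$, which is impossible. A decision procedure for any of the three properties would be such an algorithm. A computable bound on the length would also give one, because each candidate word is tested in linear real arithmetic.
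\end{IEEEproof}

We call a policy \emph{computable} if an algorithm evaluates it on rational histories.

\begin{corollary}
\label{cor:noncomp}
There is a rational $c$ for which Problem~\ref{prob:safe} is solvable from the origin, while:
\begin{itemize}
\item[i)] no safe sequence is computable, and in particular there is no s-sequence;
\item[ii)] no computable policy is safe from any rational initial state;
\item[iii)] no nonempty RCI subset of $L(c)$ is semialgebraic, even with arbitrary real coefficients.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Let $\mathcal M_e$ reject $X$ as soon as it finds $i\in\{0,1\}$ and $k\in\mathcal H_i$ with $X(k)\ne i$. Then $P_e$ is nonempty and has no computable element. For $c=c(e)$, Theorem~\ref{thm:main} gives solvability and i). Maximal runs from rational states are rational, so ii) follows from i) and Lemma~\ref{lem:open}.

Suppose that a formula with real coefficients defines a nonempty RCI set $\Omega\subseteq L(c)$. This property of the coefficients is expressed by a first-order formula over the reals with rational constants. By the Tarski--Seidenberg theorem \cite{BCR}, we may take the coefficients to be real algebraic numbers, and $\Omega$ then contains a point with algebraic components. Start there and always apply the least control whose maximal successor lies in $\Omega$. Each such test is decidable. The resulting control sequence is computable and safe, contrary to i).
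\end{IEEEproof}

Statement iii) covers finite unions of polytopes and sublevel sets of polynomial or piecewise affine barrier functions.

\begin{corollary}
\label{cor:cost}
There are a rational $c$ and a cost $J(x)=\max\{0,x_{[l]}-\omega\}$, with $\omega$ rational, such that an s-sequence exists and $J^*(c)$ is not a computable real number.
\end{corollary}
\begin{IEEEproof}
Let $l$ be the output cell of $F_0$ and let $\omega=\omega_0$. Since $A$ is stable, every maximal run satisfies $J(x_{t+D})-\chi(t)\to0$. For a safe sequence with message $X$ and each $k$, identity \eqref{eq:read} holds for all large $t$. Dividing by $B5^{k+1}$ and letting $k\to\infty$ shows that the average cost of the maximal run converges to
\[
\nu(X)=\frac4B\sum_{i\ge0}X(i)\,5^{-i-1}.
\]
By Lemma~\ref{lem:open}, every solution of Problem~\ref{prob:safe} has worst-case cost at least one of these numbers. By monotonicity, a safe sequence applied in open loop from the origin has worst-case cost exactly $\nu(X)$. Hence
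\[
J^*(c(e))=\min_{X'\in P_e}\nu(0^e1X').
\]
Let $\mathcal M_e$ accept if $X'(0)=1$. Otherwise let it reject upon finding $k\in\mathcal H_1$ with $X'(k+1)=0$. An s-sequence exists by Theorem~\ref{thm:main}. The minimum is attained when $X'$ is $0$ followed by the characteristic sequence of $\mathcal H_1$. Binary sequences that first differ at position $i$ have values of $\nu$ at least $\frac3B5^{-i-1}$ apart. So approximations of $J^*(c(e))$ to prescribed accuracy would decide $\mathcal H_1$, which is impossible.
\end{IEEEproof}

\begin{remark}
By \cite[Thm.~4]{SB}, an s-sequence exists whenever Problem~\ref{prob:safe} stays solvable after every component of $w^*$ is increased by some $\epsilon>0$. The instance in Corollary~\ref{cor:noncomp}, like any feasible instance without an s-sequence, therefore becomes infeasible under every such increase.
\end{remark}

\section{Application to Traffic Management}
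\label{sec:traffic}

The cells in Theorem~\ref{thm:main} form roads and ring roads. We now show that one signalized intersection can drive them and that spillback can enforce the box.

\subsection{Model}
We use the fluid model of \cite[Sec.~VII]{SB}. Link $l$ has content $x_{[l]}$, capacity $\hat c_l$ and maximal outflow $\bar q_l$. At each step it receives an exogenous arrival in $[0,w_l^*]$. A fraction $\beta_{l:l'}$ of its outflow enters link $l'$, and the remainder leaves the network. A fraction $\alpha_{l:l'}$ of the free space of $l'$ is available to $l$.

The \emph{congestion-free set} $\Pi$ consists of the states with $0\le x_{[l]}\le\hat c_l$ for all $l$ and
\begin{equation}
\label{eq:Pi}
\beta_{l:l'}\min\{x_{[l]},\bar q_l\}\le\alpha_{l:l'}(\hat c_{l'}-x_{[l']})
\end{equation}
for all consecutive links $l,l'$. In $\Pi$, the outflow of $l$ is zero at a red light and $\min\{x_{[l]},\bar q_l\}$ otherwise. The set $\Pi$ is a lower-set, and on it the dynamics is monotone in the state and the arrivals \cite[Prop.~5, Thm.~5]{SB}. Safe sequences and s-sequences are defined as before, with $\Pi$ in place of $L(c)$, and Lemma~\ref{lem:open} remains valid. An s-sequence is a fixed-time signal plan.

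\subsection{One Signalized Intersection}

\begin{theorem}
\label{thm:traffic}
There is a network with rational parameters and a single two-phase signalized intersection, in which only two capacities depend on $e$, and do so computably, such that:
\begin{itemize}
\item[i)] if $P_e\ne\emptyset$, some open-loop schedule keeps the initially empty network in $\Pi$ under all admissible arrivals;
\item[ii)] if $\mathcal M_e$ accepts some input, there is an s-sequence;
\item[iii)] every safe sequence of the network has a tail from which an element of $P_e$ can be computed.
\end{itemize}
Consequently, Corollaries~\ref{cor:undec} and~\ref{cor:noncomp} hold for this network, with $\Pi$ in place of $L(c)$ and the two capacities in place of $c$.
\end{theorem}
\begin{IEEEproof}
Take the system of Theorem~\ref{thm:main} with $w^*=0$. Multiply $b_0,b_1$ and all $c(e)$ by one positive rational so that the components of each $b_u$ sum to at most $2$. Let $M\ge2$ be a rational bound on all components of all $c(e)$. Let $\iota$ be the indicator vector of the output cells, so that $A\iota=0$. All ratios $\alpha_{l:l'}$ equal $\alpha$, the reciprocal of the number of links. There are three kinds of links.
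\begin{itemize}
\item Each cell $l$ becomes an uncontrolled link without exogenous arrivals. Its turning ratios are $\beta_{l:l'}=A_{l'l}$ and its capacity is $c(e)_{[l]}+M\iota_{[l]}+M/\alpha$.
\item Each output link is fed, with turning ratio $1$, by its own uncontrolled \emph{side link}, whose capacity and maximal arrival are both $M$.
\item Two \emph{approaches}, numbered $u=0,1$, end at the intersection, where all chains begin. Approach $u$ is green exactly in phase $u$. It has maximal arrival $1$, maximal outflow $2$, capacity $2B+2$ and turning ratios $b_u/2$.
\end{itemize}
Uncontrolled links have $\bar q_l=2M+M/\alpha$, so in $\Pi$ they pass on their entire content at each step.

Let $z$ be the vector of contents of the cell links, and suppose that each side link holds $M$. If $z\preceq c(e)+M\iota$ and the approaches are within capacity, then the state is in $\Pi$. Indeed, the left side of \eqref{eq:Pi} is then at most $M$ and the right side is at least $M$. Conversely, if the state is in $\Pi$, then \eqref{eq:Pi} for the side links gives
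\begin{equation}
\label{eq:out}
z_{[l]}\le c(e)_{[l]}+M\quad\text{for every output }l.
\end{equation}
Whenever the green approach discharges exactly $2$, a step from a state in $\Pi$ is
\begin{equation}
\label{eq:z}
z_{t+1}=Az_t+b_{u_t}+M\iota.
\end{equation}

For i) and ii), take $\mathbf u\in\mathcal U_e$ with a block starting at time $0$. Start with $B+2$ vehicles on each approach, $M$ on each side link, and $z_0=\xi_0+M\iota$. Under maximal arrivals, the green approach loses one vehicle per step and the red one gains one. Blocks are balanced, so both queues stay in $[2,2B+2]$ and return to $B+2$ after each block. By induction, \eqref{eq:z} applies, $z_t=\xi_t+M\iota$, and the state stays in $\Pi$. Monotonicity extends this to the empty initial state and to all admissible arrivals. If $\mathbf u$ is periodic, so is the run just described.

For iii), consider the maximal run of a safe sequence from the empty network. The two queues are integers. Their sum is bounded, and at each step it increases by $2$ minus the discharge, which is a nonnegative integer. So the discharge equals $2$ from some time $t_0\ge1$ on. Let $x_t$ be the run of \eqref{eq:sys} from the origin under $u_{t_0}u_{t_0+1}\cdots$. By \eqref{eq:z}, $z_{t_0+t}\succeq x_t+M\iota$ for $t\ge1$. By \eqref{eq:out}, $x_t$ respects $c(e)$ at the outputs, and the other bounds always hold. Thus the tail lies in $\mathcal S(c(e))$, and Theorem~\ref{thm:main} applies.

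A tail of a computable sequence is computable. The dynamics on $\Pi$ and the set $\Pi$ itself are definable in linear real arithmetic with rational constants. With these facts and i)--iii), the proofs of Corollaries~\ref{cor:undec} and~\ref{cor:noncomp} apply to the network.
\end{IEEEproof}

\section{Conclusion and Future Work}

With a disturbance margin, safety of a positive monotone system has a periodic certificate. Without one, a fixed stable linear system with a single switch can require an arbitrary computation of its controller, and so can a traffic network with one signalized intersection. The qualification ``almost'' in the completeness theorem of \cite{SB} therefore cannot be removed by longer control words, by computable feedback, or by semialgebraic invariant sets.

Our construction uses many states and rings with several different decay rates, and its intersection operates at full load. We do not know the least dimension in which Problem~\ref{prob:safe} is undecidable. We also leave open whether it is decidable when all nonzero eigenvalues of $A$ have the same modulus.

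\section*{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tiles}]
Take a deterministic machine with one right-infinite tape. Square $i$ holds a read-only bit $X(i)$ and an initially blank work symbol. Square $0$ has an end mark that the head never passes. On input $0^e1X'$, the machine simulates $\mathcal M_e$ on $X'$. After a rejection it has no available instruction. After an acceptance it repeats the same configuration forever.

The north edges of row $j$ will spell the configuration after $j$ steps. A north color is the content of a square, together with the state if the head is there. The label of a tile is the read-only bit of its north color.

A seed has the initial content of square $0$ and the initial state as its north color, and a special color $\ast$ as its east color. The only tiles with west color $\ast$ have east color $\ast$ and an initial, headless, unmarked square as north color. These tiles and the seeds have a south color that is not the north color of any tile. They can therefore appear only in row $0$, and they force that row to spell an initial configuration.

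Every other tile copies a headless square upwards, executes an instruction at the head, or receives the head from a neighbor. Its side colors are neutral, except that an edge crossed by the head carries the new state and the direction of motion. No tile with the end mark receives the head from the west. By induction on $j$, row $j+1$ can be tiled exactly when configuration $j$ has a successor, and it then spells that successor. This proves i).

If $\mathcal M_e$ accepts an input, it does so after reading finitely many bits. It therefore accepts an input $X'$ that is eventually zero. On $0^e1X'$, the simulating machine visits finitely many squares and its configuration is eventually constant. So all sufficiently distant columns of the tiling coincide, and so do all sufficiently high rows. This proves ii).
\end{IEEEproof}

\end{document}
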